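# Tight Sample Complexity for Green Certificate Auctions with Convex Dispatch Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system operator who auctions divisible green certificates to $N$ generators must learn their type distributions from data. Wang and Wu bound the samples needed for error $\epsilon$ and confidence $1-\delta$ by $O(N^2\epsilon^{-3}\log(1/\delta))$. We determine the worst-case sample complexity, for small $\epsilon$ and $\delta$, up to absolute constants. We assume independent bounded types, bounded downward-sloping log-supermodular demand, a convex downward-closed supply set, and a nondecreasing convex operator cost. If the market has a fixed positive curvature, the answer for a unit supply is $\Theta(N\epsilon^{-3/2}+\epsilon^{-1}\log(1/\delta))$. Strict versions of the standard demand assumptions provide such curvature. This rate is below the $\Omega(N\epsilon^{-2})$ barrier for single-item auctions, and it requires no density, regularity or hazard-rate condition. We also obtain the exact dependence on curvature and supply. The learned auction is exactly truthful. Its benchmark is the best deterministic dominant-strategy auction, which is also Bayesian optimal under the regularity assumptions of Wang and Wu.

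**CCS CONCEPTS:** • Theory of computation → *Algorithmic mechanism design*.

**KEYWORDS:** Green Certificate, Divisible Goods, Economic Dispatch, Sample Complexity

## 1 INTRODUCTION

Certificate auctions can help pay for decarbonizing the power sector. How much they raise depends on how well the operator knows the generators' willingness to pay. This knowledge comes from surveys and past bids, both of which are scarce.

Wang and Wu [1] formulate such an auction jointly with economic dispatch (ED). Their Theorem 4 bounds its sample complexity by $O(N^2\epsilon^{-3}\log(1/\delta))$, and they leave tighter upper bounds and lower bounds open. We give matching bounds for convex operator costs. They show that diminishing marginal value makes an auction strictly easier to learn.

### 1.1 Related Works

Two lines of work bear on our result: the design of auctions for divisible goods, and the learning of auctions from samples.

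Myerson [2] introduces virtual values and ironing. Maskin and Riley [3] extend virtual values to nonlinear demand, and Bulow and Roberts [4] interpret them as marginal revenues. Pricing each marginal unit as a separate market is the demand-profile method of Goldman *et al.* [5] and Wilson [6]. Section 3 assembles these classical ideas in a form valid for arbitrary distributions.

For linear valuations, a line of work including Cole and Roughgarden [7] and Devanur *et al.* [8] leads to the bounds of Guo *et al.* [9]. With values in $[0,1]$ and additive error $\epsilon$, these are $\widetilde\Theta(N\epsilon^{-2})$ for one item and $\widetilde O(Nk\epsilon^{-2})$ for matroids of rank $k$. Chen *et al.* [10] give nearly tight bounds under downward-closed and general constraints. For nonlinear valuations, [1] combines discretization with the theorem of Guo *et al.* [11]. Balcan *et al.* [12] obtain $\widetilde O(\epsilon^{-3})$ for a single-buyer menu problem with signaling.

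The exponent $3/2$ is known for posting a price to one buyer under shape conditions on the *unknown distribution*. Huang *et al.* [13] prove it for monotone hazard rates, and Jin *et al.* [14] remove the extra logarithm. Dai *et al.* [15] state the rate $\widetilde\Theta(\kappa^{-1/2}\epsilon^{-3/2})$ for a class of distributions with curvature $\kappa$. In our setting the curvature belongs to the *known market*, the distributions are arbitrary, and $N$ bidders interact through supply and cost. We know of no earlier rate faster than $\epsilon^{-2}$ in this setting.

### 1.2 Our Contributions

There are two obstacles to a fast rate. First, curvature controls allocations, whereas revenue depends on payments, which involve types that may never be sampled. We control payments by Hardy's inequality. Second, an error about one generator changes the competition faced by all the others. We replace true distributions by empirical ones along a random interpolation and charge the interaction to the revenue loss itself. Passing through the virtual welfare of the estimated prior is in the spirit of [10].

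Under Assumptions H1–H3 below, we prove the following.

1. *Upper Bound*: The empirical optimal auction, slightly regularized when the curvature is small, needs $O(N\epsilon^{-3/2}+\epsilon^{-1}\log(1/\delta))$ samples at fixed positive curvature. It never needs more than $O((N+\log(1/\delta))\epsilon^{-2})$.
2. *Lower Bound*: For small $\epsilon$ and $\delta$, our bound is optimal in the worst case in all five parameters: $N$, $\epsilon$, $\delta$, curvature and supply. This holds even for smooth regular distributions.
3. *Capacity Constraints*: If no generator may take more than a $1/Q$ share of the supply, the sample complexity for a given error per unit of supply falls by a factor of $Q$.

Section 2 states the model, Section 3 constructs the auction, and Section 4 gives the sample bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2 AUCTION FORMULATION

Generator $i$ has a private type $v_i\in[0,1]$. The types are independent, with arbitrary unknown laws $F=(F_1,\dots,F_N)$. The generator values $q_i$ certificates at

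$$\Psi_i(q_i,v_i)=\int_0^{q_i}r_i(x,v_i)\,dx .$$

In [1] it pays $p_i$ and gains an extra dispatch profit $V_i$, which is a known function of the allocation. We use the net payment $t_i=p_i-V_i$, so its utility is $\Psi_i-t_i$. The operator chooses $q\in\mathcal X$ and earns $\sum_it_i-C(q)$.

We scale quantities so that one generator can receive at most $1$. The total supply is $Q\in[1,N]$, with $Q=1$ when there are no capacity constraints. The operator knows $r_i$, $\mathcal X$ and $C$, which satisfy:

- **H1**: Each $r_i:[0,1]^2\to[0,1]$ is continuous, nonincreasing in $x$, strictly increasing in $v$, and log-supermodular. The last condition means that $r_i(x',v')r_i(x,v)\ge r_i(x',v)r_i(x,v')$ for $x\le x'$ and $v\le v'$.
- **H2**: $\mathcal X$ is a nonempty, compact, convex, downward-closed subset of $\{q\in[0,1]^N:\sum_iq_i\le Q\}$.
- **H3**: $C$ is continuous and nondecreasing on $\mathcal X$, and $C(q)-\frac\kappa2\|q\|_2^2$ is convex. We call $\kappa\in[0,1]$ the *curvature*.

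**Definition 1.** A mechanism is *truthful* if it is deterministic, dominant-strategy incentive compatible and ex post individually rational on $[0,1]^N$. Its revenue is $\mathrm{Rev}(M,F)=\mathbf E_F[\sum_it_i-C(q)]$. The supremum over truthful mechanisms is $\mathrm{OPT}(F)$.

**Definition 2.** An *$(\epsilon,\delta)$-learner* maps $m$ independent type profiles to a truthful mechanism $M$. For every $F$, it must satisfy $\mathrm{Rev}(M,F)\ge\mathrm{OPT}(F)-\epsilon Q$ with probability at least $1-\delta$.

For $Q=1$ and a fixed demand function, this error agrees with that of [1] up to a constant factor.

The ED process enters through $C$. The objective in Eq. (9) of [1] corresponds to $C=0$. Their allocation problems (P2) and (P3), at a given energy price $\lambda$, correspond to $C(q)=\sum_{i:\alpha_i<\lambda}\alpha_iq_i$, where $\alpha_i\ge0$ is the marginal generation cost. If the operator deducts all extra energy payments from its auction receipts, then $C(q)=D(q)-D(0)$, where

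$$D(q)=\min\Big\{\sum_i\alpha_ig_i:\ \sum_ig_i=d,\ \ 0\le g_i\le B_i+q_i\Big\}.$$

Here $d$ is the demand and $B_i$ is the generation allowed without certificates.

Suppose dispatch is feasible at $q=0$. Then $D$ is convex, as the value of a linear program in its right-hand side. It is also $(\max_j\alpha_j)$-Lipschitz in each coordinate, because lost output can be moved to generators with spare capacity. Line limits and convex generation costs preserve convexity, and are covered whenever $D$ remains finite and Lipschitz.

**Proposition 1.** *Let the generators share a positive $C^2$ demand price $r$ on $[0,1]^2$, nonincreasing in $x$ and strictly increasing in $v$. Let $C$ be continuous and convex. In each case below, the market is equivalent to one satisfying H1 and H3, after rescaling money by a factor depending only on $r$ and, in (c), on $L$.*

*(a) $\partial_x\partial_v\log r\ge0$ and $C$ is nondecreasing. Here we take $\kappa=0$.*

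*(b) $\partial_xr<0$ and $\partial_x\partial_v\log r>0$ everywhere, and $C$ is nondecreasing. Here $\kappa>0$ depends only on $r$.*

*(c) $\partial_xr<0$ and $\partial_x\partial_vr\ge0$ everywhere, and $C$ is $L$-Lipschitz in each coordinate. Here $\kappa>0$ depends only on $r$ and $L$.*

*Proof:* Case (a) needs only rescaling. For the others, add $Lq_i+kq_i^2/2$ to both $\Psi_i$ and $t_i$, and add the sum of these terms to $C$. Utilities and revenue are unchanged. The new demand price is $\tilde r=r+L+kx$.

In (b), take $L=0$. By compactness, both strict inequalities persist for small $k>0$. In (c), take $k=\min|\partial_xr|$, so that $\tilde r_x\le0$ and $\tilde r\tilde r_{xv}-\tilde r_x\tilde r_v\ge0$. In both cases the new cost is nondecreasing and $k$-strongly convex. Finally, divide by $\max\{1,k,\max\tilde r\}$. ■

**Remark:** The demand conditions in (a) follow from Assumptions A2 and A3 of [1], and (b) is their strict form. Case (c) admits the cost $D(q)-D(0)$. We do not cover the generally nonconvex cost $\sum_{i:\alpha_i<\lambda(q)}\alpha_iq_i$ with a price that varies with $q$. Nor do we cover a constraint forcing a minimum sale.

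## 3 REVENUE-MAXIMIZING AUCTION DESIGN

The virtual demand of [1] involves a density, which an empirical distribution lacks. We define it through monopoly thresholds instead.

Fix one generator and drop its index. For a distribution $G$ on $[0,1]$, write $G[g]=\int g\,dG$, $\|g\|_G^2=G[g^2]$ and $\bar G(z)=G([z,1])$. For a unit $x$ and a marginal cost $c\ge0$, let

$$\Pi(x,c)=\max_{z\in[0,1]}\,(r(x,z)-c)^+\,\bar G(z).$$

The maximum exists by upper semicontinuity. Let $z(x,c)$ be the largest maximizer if $\Pi(x,c)>0$. Otherwise put $z(x,c)=\infty$, with $\bar G(\infty)=0$. The *virtual demand* $I^G$ is given by

$$\psi^G(x,v)=\int_0^1\mathbf 1\{v\ge z(x,c)\}\,dc,\qquad I^G(q,v)=\int_0^q\psi^G(x,v)\,dx. \tag{1}$$

For a nondecreasing allocation rule $y:[0,1]\to[0,1]$, define

$$z_y(x)=\inf\{v:y(v)>x\},\qquad t_y(v)=\int_0^{y(v)}r(x,z_y(x))\,dx .$$

Suppose $\kappa>0$. Given $G=(G_1,\dots,G_N)$, the mechanism $M_G$ selects the maximizer $q^G(v)$ in

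$$W^G(v)=\max_{q\in\mathcal X}\Big\{\sum_iI_i^{G_i}(q_i,v_i)-C(q)\Big\}. \tag{2}$$

It charges generator $i$ the amount $t_y(v_i)$, where $y=q_i^G(\cdot,v_{-i})$. By Lemma 2 below, the objective in (2) is strongly concave, so the maximizer is unique.

> **Algorithm 1** Empirical Virtual Demand Auction
>
> **Input:** $m$ type profiles and an accuracy $\epsilon$.
> 1. Form the empirical distribution $\hat F_i$ of each generator.
> 2. If $\kappa<\epsilon$, add $\frac\epsilon2\|q\|_2^2$ to $C$.
> 3. Return $M_{\hat F}$.

**Theorem 1.** *Assume H1–H3 with $\kappa>0$. Then $M_G$ is truthful for every $G$, and $\mathrm{OPT}(F)=\mathrm{Rev}(M_F,F)=\mathbf E_FW^F$. Every truthful $M$ with allocation $q$ satisfies*

$$\mathrm{OPT}(F)-\mathrm{Rev}(M,F)\ge\frac\kappa2\,\mathbf E_F\|q-q^F\|_2^2. \tag{3}$$

The proof uses three single-generator lemmas, proved in Appendix A. The first is standard.

**Lemma 1.** *For nondecreasing $y$, the pair $(y,t_y)$ is truthful. Every truthful pair $(y,t)$ has $y$ nondecreasing and $t\le t_y$.*

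**Lemma 2.** *The function $\psi^G$ takes values in $[0,1]$, is nonincreasing in $x$, and is nondecreasing in $v$. For $c\ge0$ and every nonempty upper set $A\subseteq[0,1]$,*

$$\Pi(x,c)=G[(\psi^G(x,\cdot)-c)^+],\qquad r(x,\inf A)\,G(A)\le G[\psi^G(x,\cdot)\mathbf 1_A]. \tag{4}$$

*Consequently, every nondecreasing $y$ has nonnegative slack*

$$\sigma_G(y):=G\big[I^G(y(\cdot),\cdot)-t_y\big]\ge0 .$$

Call $K:[0,b]\to\mathbb R$, with $b\le1$, *admissible* if it is continuous, nondecreasing and $\kappa$-strongly convex, and $K(0)=0$. The *$G$-response* to $K$ is $y(v)=\arg\max_{q\in[0,b]}\{I^G(q,v)-K(q)\}$.

**Lemma 3.** *Let $\kappa>0$, and let $y$ be the $G$-response to an admissible $K$. Then $y$ is nondecreasing, $\sigma_G(y)=0$, and $K$ is $1$-Lipschitz on $[0,y(1)]$. The profit $w=t_y-K(y)$ is nondecreasing, and $0\le w\le y$. For every nondecreasing $y':[0,1]\to[0,b]$,*

$$G[w]-G[t_{y'}-K(y')]\ge\frac\kappa2\|y-y'\|_G^2+\sigma_G(y'). \tag{5}$$

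*Proof of Theorem 1:* Fix $i$ and $v_{-i}$. For $0\le y\le\max_{q\in\mathcal X}q_i$, put

$$\Phi(y)=\max_{q\in\mathcal X,\ q_i=y}\Big\{\sum_{j\ne i}I_j^{G_j}(q_j,v_j)-C(q)\Big\},\qquad K_i(y)=\Phi(0)-\Phi(y).$$

Lowering $q_i$ preserves feasibility and does not raise $C$, so $\Phi$ is nonincreasing. The function $\Phi(y)+\kappa y^2/2$ is a partial maximum of a concave function, hence concave. By compactness it is upper semicontinuous, and therefore continuous on its interval. Thus the *opportunity cost* $K_i$ is admissible. It depends on neither $v_i$ nor $G_i$, and

$$W^G(v)=\Phi(0)+\max_y\{I_i^{G_i}(y,v_i)-K_i(y)\}. \tag{6}$$

So $q_i^G(\cdot,v_{-i})$ is the $G_i$-response to $K_i$, and Lemmas 1 and 3 give truthfulness. For $G=F$ all slacks vanish, whence $\mathrm{Rev}(M_F,F)=\mathbf EW^F$.

For any truthful $M$, Lemmas 1 and 2 give $\mathrm{Rev}(M,F)\le\mathbf E[\sum_iI_i^{F_i}(q_i,v_i)-C(q)]$. By strong concavity, the integrand is at most $W^F-\frac\kappa2\|q-q^F\|_2^2$. ■

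Under Assumptions A1, A4 and A8 of [1], our benchmark is also the Bayesian optimum. The proof is in Appendix A.

**Proposition 2.** *Assume H1–H3. Suppose each $r_i$ is $C^2$ and concave in $v$. Suppose each $F_i$ has a positive continuous density on an interval supporting it, with hazard rate $\rho_i$ such that $v-1/\rho_i(v)$ is nondecreasing. Then no randomized, Bayesian incentive compatible, interim individually rational mechanism earns more than $\mathrm{OPT}(F)$.*

## 4 SAMPLE COMPLEXITY ANALYSIS

Throughout, $\gamma_0,\gamma_1,\dots$ are positive absolute constants, and $\lesssim$ hides an absolute constant. Put $\bar\kappa=\max\{\kappa,\epsilon\}$ and

$$m^\star=\frac1Q\left(\frac{N}{\bar\kappa^{1/2}\,\epsilon^{3/2}}+\frac{\log(1/\delta)}{\bar\kappa\,\epsilon}\right).$$

**Theorem 2.** *Under H1–H3, for all $\epsilon,\delta\in(0,1)$, Algorithm 1 is an $(\epsilon,\delta)$-learner whenever $m\ge\gamma_0m^\star$.*

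The proof rests on three lemmas, proved in Appendices B–D. The first shows that close allocations with small slack have close payments.

**Lemma 4.** *For every $G$ and all nondecreasing $y,y':[0,1]\to[0,1]$,*

$$\|t_y-t_{y'}\|_G\le3\|y-y'\|_G+\sqrt{\sigma_G(y)+\sigma_G(y')}.$$

The second bounds the sampling error. Its quadratic penalty follows the offset processes of Liang *et al.* [16]. Its linear penalty lets us charge each generator in proportion to its expected allocation.

**Lemma 5.** *Fix $\eta\in(0,1]$. There are random nonincreasing functions $Z_i:(0,\eta]\to[0,\infty)$, independent across $i$, with two properties. First, for all $\theta\in(0,\eta]$ and all nondecreasing $g,g':[0,1]\to[0,1]$,*

$$(\hat F_i-F_i)[g-g']\le\eta\|g-g'\|_{F_i}^2+\theta F_i[g+g']+Z_i(\theta). \tag{7}$$

*Second, for each such $\theta$ and each $x\ge0$,*

$$\Pr\Big(Z_i(\theta)>\frac{\gamma_1}{\eta m}\big(\sqrt{\eta/\theta}+x\big)\Big)\le e^{-x}. \tag{8}$$

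The third lemma is the main step. It shows that the generators' errors simply add, despite their interaction.

**Lemma 6.** *Assume H1–H3 with $\kappa>0$. Let $\eta=\kappa/500$ and $0<\theta\le\eta$. For every realization of the samples,*

$$\mathrm{OPT}(F)-\mathrm{Rev}(M_{\hat F},F)\le18\,\theta Q+9\bar Z,\qquad\text{where }\ \bar Z=\sum_i\int_0^1Z_i(s\theta)\,ds .$$

*Proof of Theorem 2:* After Step 2 of the algorithm, H3 holds with curvature $\bar\kappa$. Since $\|q\|_2^2\le Q$, that step lowers the revenue of every mechanism by an amount in $[0,\epsilon Q/2]$. It therefore suffices to bound the loss in the modified market by $\epsilon Q/2$.

Take $\eta=\bar\kappa/500$, $\theta=\epsilon/500$ and $\Delta=\sqrt{\bar\kappa/\epsilon}\ge1$. Define

$$\xi_i(s)=\Big(\frac{\eta m}{\gamma_1}Z_i(s\theta)-\frac{\Delta}{\sqrt s}\Big)^+,\qquad\bar\xi_i=\int_0^1\xi_i(s)\,ds .$$

By (8), $\mathbf Ee^{\xi_i(s)/2}\le2$. Jensen's inequality gives $\mathbf Ee^{\bar\xi_i/2}\le2$. By independence and Markov's inequality, $\sum_i\bar\xi_i\le2N+2\log(1/\delta)$ with probability at least $1-\delta$. On this event,

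$$\bar Z\le\frac{\gamma_1}{\eta m}\big(2N\Delta+2N+2\log(1/\delta)\big)\le2000\,\gamma_1\,\epsilon Q\,\frac{m^\star}{m}.$$

For large enough $\gamma_0$, Lemma 6 bounds the loss by $\epsilon Q/2$. ■

No learner does better in the worst case. The proof is in Appendix E.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all $1\le Q\le N$, $\kappa\in[0,1]$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/12$. In the market*

$$r_i(x,v)=v,\qquad\mathcal X=\Big\{q\in[0,1]^N:\sum_iq_i\le Q\Big\},\qquad C(q)=\frac38\sum_iq_i+\frac\kappa2\|q\|_2^2,$$

*every $(\epsilon,\delta)$-learner, randomized or not, needs $m\ge\gamma_2m^\star$. This remains true if each $F_i$ is promised to be regular, with a positive $C^1$ density and an inverse hazard rate that is Lipschitz with an absolute constant.*

The promised conditions are A1, A8 and A9 of [1], so those assumptions do not improve the rate. We do not impose the rare-item assumption A6 of [1] in either theorem.

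**Remark:** Combining Theorem 2 with Proposition 1 gives the following bounds for $Q=1$. The constants depend only on $r$ and $L$.

| Setting | Sufficient samples |
|---|---|
| Theorem 4 of [1] | $O(N^2\epsilon^{-3}\log(1/\delta))$ |
| Proposition 1(a), arbitrary $F$ | $O((N+\log(1/\delta))\,\epsilon^{-2})$ |
| Proposition 1(b) or (c), arbitrary $F$ | $O(N\epsilon^{-3/2}+\epsilon^{-1}\log(1/\delta))$ |

If capacity constraints limit each generator to an $O(1/N)$ share of the supply, then $Q$ is of order $N$. At a given $\kappa$, the required number of profiles then does not grow with $N$.

## 5 CONCLUSION

Under H1–H3, the worst-case sample complexity of the certificate auction is $\Theta(m^\star)$ for small $\epsilon$ and $\delta$. Once the curvature exceeds $\epsilon$, the exponent of $1/\epsilon$ falls from $2$ to $3/2$, whatever the type distributions. Our proofs use convex costs and independent types. Nonconvex dispatch costs, such as those of unit commitment, remain open.

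## A PROOFS FOR LEMMAS 1–3 AND PROPOSITION 2

**Lemma 1.** Type $v$ reporting $v'$ obtains $\int_0^{y(v')}[r(x,v)-r(x,z_y(x))]\,dx$. The integrand is nonnegative for $x<y(v)$ and nonpositive for $y(v)\le x<y(1)$. Truthful reporting is therefore optimal and gives nonnegative utility.

Conversely, let $(y,t)$ be truthful. Adding the incentive constraints of two types shows that $y$ is nondecreasing, because $r$ is strictly increasing in $v$. Individual rationality gives $t(0)\le t_y(0)$. For a partition $0=u_0<\dots<u_n=v$, incentive compatibility gives

$$t(u_j)-t(u_{j-1})\le\int_{y(u_{j-1})}^{y(u_j)}r(x,u_j)\,dx .$$

Inside this range of integration, $z_y(x)\in[u_{j-1},u_j]$. Sum over $j$ and let the mesh vanish. Uniform continuity of $r$ gives $t(v)\le t_y(v)$. ■

**Lemma 2.** We first show, by the usual monotone comparative statics argument, that $z(x,c)$ is nondecreasing in both arguments. Let $x\le x'$ and $c\le c'$, and suppose that $z':=z(x',c')<z:=z(x,c)$. Then $\Pi(x,c)\ge\Pi(x',c')>0$, so $z$ is finite and $\bar G(z)>0$.

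Put $a=r(x,z')$, $b=r(x,z)$, $a'=r(x',z')$ and $b'=r(x',z)$. Then $a\ge a'>c'\ge c$, and H1 gives $b'/a'\ge b/a\ge1$. Hence

$$\frac{b'-c'}{a'-c'}=1+\frac{b'/a'-1}{1-c'/a'}\ \ge\ 1+\frac{b/a-1}{1-c/a}=\frac{b-c}{a-c}\ \ge\ \frac{\bar G(z')}{\bar G(z)} .$$

So $z$ is also a maximizer at $(x',c')$, which contradicts the choice of $z'$. The monotonicity of $\psi^G$ now follows from (1).

The function $\Pi(x,\cdot)$ is convex and Lipschitz. It vanishes for $c\ge1$ and has subgradient $-\bar G(z(x,c))$ at $c$. Therefore

$$\Pi(x,c)=\int_c^\infty\bar G(z(x,c'))\,dc'=G[(\psi^G(x,\cdot)-c)^+].$$

For an upper set $A$, take $c=\inf_A\psi^G(x,\cdot)$. Then $\psi^G\ge c$ on $A$ and $\psi^G\le c$ off $A$, so

$$(r(x,\inf A)-c)\,G(A)\le\Pi(x,c)=G[(\psi^G(x,\cdot)-c)\mathbf 1_A].$$

This proves (4). Taking $A=\{y>x\}$ and integrating over $x<y(1)$ gives $\sigma_G(y)\ge0$. ■

**Lemma 3.** Let $c(x)\ge0$ be the right derivative of $K$ on $[0,b)$, and put $\zeta(x)=z(x,c(x))$. Both functions are nondecreasing. Let $y_0(v)$ be the length of the initial interval $\{x:\zeta(x)\le v\}$.

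By (1), $\psi^G(x,v)\ge c(x)$ for $x<y_0(v)$, and $\psi^G(x,v)\le c(x)$ for $x>y_0(v)$. Thus $y_0(v)$ maximizes $I^G(\cdot,v)-K$. Uniqueness gives $y=y_0$, which is nondecreasing.

For $x<y(1)$ we have $z_y(x)=\zeta(x+)$. This equals $\zeta(x)$ for all but countably many $x$, so

$$w(v)=\int_0^{y(v)}\big[r(x,\zeta(x))-c(x)\big]\,dx .$$

Whenever $\zeta(x)$ is finite, $0\le c(x)<r(x,\zeta(x))\le1$. This proves the claims about $w$ and the Lipschitz bound on $K$. By Fubini's theorem and (4),

$$G[w]=\int_0^b\Pi(x,c(x))\,dx=G\Big[\int_0^b(\psi^G(x,\cdot)-c(x))^+dx\Big]=G\big[I^G(y(\cdot),\cdot)-K(y)\big].$$

Hence $\sigma_G(y)=0$. Finally, $G[t_{y'}-K(y')]=G[I^G(y'(\cdot),\cdot)-K(y')]-\sigma_G(y')$, so strong concavity gives (5). ■

**Proposition 2.** We may assume $\kappa>0$, since adding $\frac k2\|q\|_2^2$ to $C$ moves both optimal values by at most $kQ/2$, and $k$ may tend to $0$.

Drop the index $i$. On the support, put $H=1/\rho$ and $\psi^0=r-r_vH$. For $v<v'$, concavity in $v$ and regularity give

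$$\psi^0(x,v')-\psi^0(x,v)\ge r_v(x,v')\big[v'-v-H(v')+H(v)\big]\ge0 .$$

Differentiation shows that $(r(x,z)-c)\bar F(z)=\int_z^1(\psi^0-c)\,dF$ for $z$ in the support. Hence $\Pi(x,c)=F[(\psi^0-c)^+]$ for all $c\ge0$. By (4), $\psi^F(x,\cdot)$ and $(\psi^0(x,\cdot))^+$ have the same law. Both are nondecreasing, so they agree almost surely.

For a Bayesian incentive compatible mechanism, the envelope theorem [17] shows that interim utility is absolutely continuous with derivative $\mathbf E[\partial_v\Psi(q,v)\mid v]$ almost everywhere. Integration by parts and interim individual rationality give

$$\mathbf E\,t\le\mathbf E\int_0^q\psi^0(x,v)\,dx\le\mathbf E\,I^F(q,v).$$

The revenue is therefore at most $\mathbf EW^F=\mathrm{OPT}(F)$. ■

## B PROOF FOR LEMMA 4

Let $v(u)=G^{-1}(1-u)$ for $u\in(0,1)$. We regard functions of $v$ as functions of $u$, so that $\|\cdot\|_G$ becomes the norm of $L^2(0,1)$. Define

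$$a_x(s)=\frac1s\int_0^s\psi^G(x,v(u))\,du\in[0,1].$$

For almost every $s$, we have $|\frac{d}{ds}a_x(s)|=|\psi^G(x,v(s))-a_x(s)|/s\le1/s$.

Let $s_y(x)=G(\{y>x\})$. For almost every $(u,x)$, the conditions $y(u)>x$ and $u<s_y(x)$ are equivalent. Put

$$\bar t_y(u)=\int_0^1\mathbf 1\{u<s_y(x)\}\,a_x(s_y(x))\,dx .$$

By (4), $r(x,z_y(x))\le a_x(s_y(x))$ whenever $s_y(x)>0$. Thus $0\le\bar t_y-t_y\le1$ almost everywhere. By Fubini's theorem, $\bar t_y-t_y$ has mean $\sigma_G(y)$. It follows that

$$\|(\bar t_y-t_y)-(\bar t_{y'}-t_{y'})\|_G^2\le\sigma_G(y)+\sigma_G(y'). \tag{9}$$

Now compare $\bar t_y(u)$ and $\bar t_{y'}(u)$ unit by unit. The units $x$ for which exactly one of $s_y(x),s_{y'}(x)$ exceeds $u$ have total length $|y-y'|(u)$, and each contributes at most $1$. A unit for which both exceed $u$ contributes at most

$$\int_u^1\mathbf 1\{s\text{ lies between }s_y(x)\text{ and }s_{y'}(x)\}\,\frac{ds}s .$$

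Integrating over $x$ gives, for almost every $u$,

$$|\bar t_y-\bar t_{y'}|(u)\le|y-y'|(u)+\int_u^1|y-y'|(s)\,\frac{ds}s .$$

The dual Hardy inequality [18] states that $f\mapsto\int_u^1f(s)\,ds/s$ has norm at most $2$ on $L^2(0,1)$. Hence $\|\bar t_y-\bar t_{y'}\|_G\le3\|y-y'\|_G$. Combine this with (9). ■

## C PROOF FOR LEMMA 5

Generate the samples of generator $i$ as $F_i^{-1}(1-U_{ik})$, with independent uniform variables $U_{ik}$. Let $P$ be Lebesgue measure on $(0,1)$, and let $\hat P$ be the empirical measure of $U_{i1},\dots,U_{im}$. Let $\mathcal M$ be the class of nonincreasing functions from $(0,1)$ to $[0,1]$. Define

$$\mathrm{pen}(g,g')=\eta P[(g-g')^2]+\theta P[g+g'],$$

$$Z_i(\theta)=\sup_{g,g'\in\mathcal M}\big\{(\hat P-P)[g-g']-\mathrm{pen}(g,g')\big\}.$$

All claims except (8) are immediate. Every $g\in\mathcal M$ can be approximated, both in $L^2(P)$ and at the sample points, by members of $\mathcal M$ that are step functions with rational data. We may therefore restrict the supremum to this countable class.

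We use three published facts. Here $N_{[\,]}$ denotes the bracketing number, and $Y=\sup_{f\in\mathcal F}(\hat P-P)[f]$ for a countable class $\mathcal F\ni0$ with $|f|\le1$ and $P[f^2]\le s^2$.

- For every probability measure $\nu$, $\log N_{[\,]}(h,\mathcal M,L^2(\nu))\lesssim1/h$ [19, Theorem 2.7.5].
- With $J=\int_0^{2s}\sqrt{1+\log N_{[\,]}(h,\mathcal F,L^2(P))}\,dh$, we have $\mathbf EY\lesssim J/\sqrt m+J^2/(s^2m)$ [19, Lemma 3.4.2].
- With probability at least $1-e^{-x}$, we have $Y\lesssim\mathbf EY+s\sqrt{x/m}+x/m$ [20].

For $a>0$, let $\mathcal F_a=\{g-g':\mathrm{pen}(g,g')\le a\}$, with supremum $Y_a$. Put $s^2=a/\eta$, $\mu=a/\theta$ and $\Delta=\sqrt\mu/s=\sqrt{\eta/\theta}\ge1$.

If $g\in\mathcal M$ and $P[g]\le\mu$, then $g(u)\le\bar g(u):=\min\{1,\mu/u\}$. Take a bracket $[l_1,l_2]$ containing $g^{1/4}\in\mathcal M$, and clip it to $[0,\bar g^{1/4}]$. Then $[l_1^4,l_2^4]$ contains $g$, and

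$$(l_2^4-l_1^4)^2\le16\,\bar g^{3/2}(l_2-l_1)^2 .$$

The measure $16\bar g^{3/2}du$ has mass at most $48\mu$. Apply the first fact to its normalization, and take differences of brackets. This gives $\log N_{[\,]}(h,\mathcal F_a,L^2(P))\lesssim\sqrt\mu/h$, and hence $J\lesssim s\sqrt\Delta$. By the other two facts, with probability at least $1-e^{-x}$,

$$Y_a\le\gamma_3\left(\sqrt{\frac{a(\Delta+x)}{\eta m}}+\frac{\Delta+x}{\eta m}\right). \tag{10}$$

We finish by peeling. For $j\ge0$, apply (10) with $a_j=2^j\gamma_1(\Delta+x)/(\eta m)$ and $x_j=x+j+1$. The failure probabilities sum to at most $e^{-x}$. Since $\Delta+x_j\le2^{j+1}(\Delta+x)$, outside the failure event

$$Y_{a_j}\le\gamma_3\big(\sqrt{2/\gamma_1}+2/\gamma_1\big)a_j\le a_j/2\qquad\text{for all }j,$$

provided $\gamma_1$ is large enough. A pair with penalty in $(a_{j-1},a_j]$ then contributes at most $0$ to $Z_i(\theta)$. A pair with penalty at most $a_0$ contributes at most $a_0/2$. This proves (8). ■

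## D PROOF FOR LEMMA 6

Fix the samples. In Steps 1 and 2 we consider one generator and drop its index. Norms and slacks refer to its true distribution.

**Step 1: one opportunity cost.** For an admissible $K$, let $y$ and $\hat y$ be the $F$-response and the $\hat F$-response, with profits $w$ and $\hat w$. Define the loss $\ell(K)=F[w-\hat w]$. Applying (5) under $F$ and under $\hat F$ gives

$$\ell(K)\ge\frac\kappa2\|y-\hat y\|^2+\sigma(\hat y),\qquad\hat F[\hat w-w]\ge0 . \tag{11}$$

By Lemma 3, $\sigma(y)=0$ and $|K(y)-K(\hat y)|\le|y-\hat y|$. Lemma 4 then yields

$$\|w-\hat w\|^2\le32\|y-\hat y\|^2+2\sigma(\hat y)\le64\,\ell(K)/\kappa .$$

Both profits are nondecreasing with values in $[0,1]$, so (7) applies:

$$\ell(K)\le(\hat F-F)[\hat w-w]\le\tfrac{64}{500}\,\ell(K)+\theta\big(2F[\hat w]+\ell(K)\big)+Z(\theta).$$

We have $F[\hat w]\le F[\hat y]$ and $F[\hat w]\le F[w]\le F[y]$. Since $\theta\le1/500$, it follows that

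$$\ell(K)\le4\theta\min\{F[y],F[\hat y]\}+2Z(\theta). \tag{12}$$

**Step 2: two opportunity costs.** Put $g(v)=I^{\hat F}(\hat y(v),v)$ and $e(K)=F[g-t_{\hat y}]$. Both $g$ and $t_{\hat y}$ are nondecreasing and lie between $0$ and $\hat y$. By Lemma 3, $\hat F[g-t_{\hat y}]=0$.

Let $K'$ be another admissible cost, and mark its associated functions with primes. Then

$$e(K)-e(K')=(\hat F-F)[g'-g]+(\hat F-F)[t_{\hat y}-t_{\hat y'}].$$

Since $0\le\psi^{\hat F}\le1$, we have $|g-g'|\le|\hat y-\hat y'|$. Lemma 4 and (11) give

$$\|t_{\hat y}-t_{\hat y'}\|^2\le18\|\hat y-\hat y'\|^2+2\ell(K)+2\ell(K').$$

For any $s\in(0,1]$, two applications of (7) with parameter $s\theta$ now give

$$e(K)-e(K')\le\eta\big(19\|\hat y-\hat y'\|^2+2\ell(K)+2\ell(K')\big)+2s\theta F[\hat y+\hat y']+2Z(s\theta). \tag{13}$$

**Step 3: interpolation.** For $S\subseteq[N]$, consider the mechanism $M_G$ with $G_i=\hat F_i$ for $i\in S$ and $G_i=F_i$ otherwise. Write $q^S$, $W^S$ and $K_i^S$ for its allocation, its value in (2), and its opportunity costs. Write $R(S)\ge0$ for its revenue loss under $F$. All expectations over types are under $F$.

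The rule $q_i^S(\cdot,v_{-i})$ is one of the two responses to $K_i^S$. So (12) and the supply constraint give, for every $S$,

$$\sum_i\mathbf E\,\ell_i(K_i^S)\le4\theta Q+2\sum_iZ_i(\theta)\le\Lambda:=4\theta Q+2\bar Z . \tag{14}$$

Choose a set $T$ maximizing $R(\cdot)$, and put $R=R(T)$. It suffices to bound $R$. Generators outside $T$ have zero slack, so Theorem 1 gives

$$R=\mathbf EW^\emptyset-\mathbf EW^T+\sum_{i\in T}\mathbf E\,e_i(K_i^T).$$

By (6) and Lemma 3, for every $S$ and $i$,

$$\mathbf E\big[W^{S\setminus\{i\}}-W^{S\cup\{i\}}\big]=\mathbf E\big[\ell_i(K_i^S)-e_i(K_i^S)\big].$$

Let $T_s$ retain each member of $T$ independently with probability $s$. Then $\mathbf EW^{T_s}$ is a polynomial in $s$. As in the Margulis–Russo formula, its derivative is $\sum_{i\in T}\mathbf E[W^{T_s\cup\{i\}}-W^{T_s\setminus\{i\}}]$. Integrating gives the identity

$$R=\int_0^1\sum_{i\in T}\mathbf E\big[\ell_i(K_i^{T_s})+e_i(K_i^T)-e_i(K_i^{T_s})\big]\,ds . \tag{15}$$

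**Step 4: absorbing the interaction.** Fix $s\in(0,1]$. For $i\in T$, apply (13) with $K=K_i^T$ and $K'=K_i^{T_s}$. Then $\hat y_i=q_i^T$. Moreover, $q_i^{T_s}$ equals $\hat y_i'$ if $i\in T_s$, and equals $y_i'$ otherwise. Hence

$$|\hat y_i-\hat y_i'|\le|q_i^T-q_i^\emptyset|+|q_i^\emptyset-q_i^{T_s}|+|y_i'-\hat y_i'| .$$

Use (3) and the maximality of $T$ for the first two terms. Use (11) and (14) for the third. This gives

$$\sum_{i\in T}\mathbf E\|\hat y_i-\hat y_i'\|_{F_i}^2\le\frac6\kappa(2R+\Lambda).$$

For the linear terms, $\sum_{i\in T}\mathbf EF_i[\hat y_i]\le Q$. Since $K_i^{T_s}$ is independent of the event $\{i\in T_s\}$, we also have

$$s\sum_{i\in T}\mathbf EF_i[\hat y_i']=\mathbf E\sum_{i\in T_s}q_i^{T_s}\le Q .$$

This last bound is the reason for using the parameter $s\theta$ in (13). Substituting these estimates and (14) into (15), we obtain

$$R\le\Lambda+\tfrac{114}{500}(2R+\Lambda)+\tfrac4{500}\Lambda+4\theta Q+2\bar Z\le\tfrac12R+\tfrac94\Lambda .$$

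Therefore $R\le\frac92\Lambda=18\theta Q+9\bar Z$. ■

## E PROOF FOR THEOREM 3

We use Assouad's method [21]. As in [7, 9], each bidder is competitive only with small probability. Put

$$b=\gamma_4\sqrt{\epsilon\bar\kappa},\qquad n=1+\lfloor\kappa/(100b)\rfloor,$$

where $\gamma_4\ge1$ is fixed below. Choose $\epsilon_0$ so that $b\le1/100$. Since $\epsilon\le b\le\gamma_4\bar\kappa$, we have $n\ge\bar\kappa/(100b)$ and $\kappa+b\le2\gamma_4\bar\kappa$.

**The distributions.** We specify a virtual value $J$ and set $H(v)=v-J(v)$. The survival function is then $\exp(-\int_0^v1/H)$, and the hazard rate is $1/H$.

Fix two $C^1$ functions $\chi_\pm$ on $[0,1]$ with positive derivatives. We require that both equal $6u-3$ near $u=0$ and $u=1$, and that $\chi_+\ge1$ and $\chi_-\le-1$ on $[1/3,2/3]$. Given signs $\omega=(\omega_{ij})\in\{\pm\}^{N\times n}$, define generator $i$ as follows.

- With $h=\frac12\sqrt{Q/N}$, let $H=(h^2+v^2)/(4h)$ on $[0,h]$ and $H=v/2$ on $[h,1/2]$.
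- Divide $[5/8,3/4]$ into $n$ equal cells, indexed by $j=0,\dots,n-1$. On cell $j$, with affine coordinate $u\in[0,1]$, let $J=3/8+6bj+b\chi_{\omega_{ij}}(u)$.
- On $[13/16,1]$, let $J=2v-1$.
- On the two remaining intervals, interpolate independently of $\omega$, so that $J$ is $C^1$ with a positive derivative bounded by an absolute constant.

The interpolation is possible because $J(1/2)=1/4$, $J(5/8)\in[0.345,0.375]$, $J(3/4)\le0.465$ and $J(13/16)=5/8$. The slopes on the cells are $O(bn)=O(1)$.

We have $1/8\le H\le1$ on $[1/2,13/16]$, and the density is constant on $[13/16,1]$. So each distribution has the promised properties. Direct integration gives

$$\tau:=\Pr(v_i\ge1/2)=e^{-\pi}Q/N .$$

On the cells, the density is at least $\tau e^{-2}$.

For hazard rates $\rho$ and $\rho'$, the Kullback–Leibler divergence is

$$\int\bar F\,\big(\rho\log(\rho/\rho')-\rho+\rho'\big)\,dv\le\int\bar F\,\frac{(\rho-\rho')^2}{\rho'}\,dv .$$

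On a cell where the signs differ, $\bar F\le\tau$, $\rho'\ge1$ and $|\rho-\rho'|\le384b$. Thus the product laws $F_\omega$ satisfy

$$\mathrm{KL}(F_\omega\|F_{\omega'})\le\gamma_5\,\frac{\tau b^2}{n}\,\#\{(i,j):\omega_{ij}\ne\omega'_{ij}\}. \tag{16}$$

**The cost of a wrong sign.** Define

$$\mathcal L(y,x)=\max_{x'\in[0,1]}\big(yx'-\tfrac\kappa2x'^2\big)-\big(yx-\tfrac\kappa2x^2\big).$$

Suppose $0\le a\le\kappa/2$, $y_+\ge a+b$ and $y_-\le a-b$. We claim that every $x\in[0,1]$ satisfies

$$\mathcal L(y_+,x)+\mathcal L(y_-,x)\ge\nu:=\frac{b^2}{8(\kappa+b)} . \tag{17}$$

Put $x_0=a/\kappa$, with $x_0=0$ if $\kappa=0$, and put $l=b/(2(\kappa+b))$. The objective for $y_+$ has slope at least $b/2$ on $[0,x_0+l]\subseteq[0,1]$. The objective for $y_-$ has slope at most $-b$ on $[x_0,1]$. If $x\le x_0+l/2$, the first loss is at least $bl/4$. Otherwise the second is at least $bl/2$. This proves (17).

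By Myerson's revenue identity [2], the loss of a truthful $M$ under $F_\omega$ is at least its expected shortfall in $\sum_iJ_i(v_i)q_i-C(q)$ from the maximum over $\mathcal X$. This shortfall is pointwise nonnegative. If at most $Q$ types are at least $1/2$, the coordinatewise maximizer is feasible. The shortfall then equals $\sum_i\mathcal L(J_i(v_i)-3/8,q_i)$.

Let $\mathcal E_i$ be the event that at most $Q-1$ of the other types are at least $1/2$. By Markov's inequality, $\Pr(\mathcal E_i)\ge1-N\tau/\lfloor Q\rfloor\ge1/2$. Define

$$X_{ij}(M,\omega)=\mathbf E_\omega\big[\mathcal L(J_i(v_i)-\tfrac38,q_i)\,\mathbf 1_{\mathcal E_i}\,\mathbf 1\{v_i\in\text{middle third of cell }j\}\big].$$

The loss of $M$ is at least $\sum_{i,j}X_{ij}(M,\omega)$.

Suppose $\omega$ and $\omega'$ differ only at $(i,j)$. The other generators have the same law under both, and $6bj\le\kappa/2$. So (17) gives

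$$X_{ij}(M,\omega)+X_{ij}(M,\omega')\ge\frac12\cdot\frac{\tau e^{-2}}{24n}\cdot\nu=:2\beta .$$

Call $(i,j)$ *bad* for $(M,\omega)$ if $X_{ij}(M,\omega)\ge\beta$. Whatever $M$ is, $(i,j)$ is bad for at least one of $\omega$ and $\omega'$.

If at least one eighth of all pairs are bad, the loss is at least

$$Nn\beta/8\ \gtrsim\ \frac{Qb^2}{\kappa+b}\ \ge\ \frac{\gamma_4}2\,\epsilon Q .$$

The hidden constant does not depend on $\gamma_4$. Fix $\gamma_4$ so that this loss exceeds $\epsilon Q$. The learner then fails whenever the bad fraction is at least $1/8$.

**The first term of $m^\star$.** Suppose $m\gamma_5\tau b^2/n\le1/8$. By (16) and Pinsker's inequality, the sample laws for neighboring sign arrays are within total variation distance $1/4$. For uniform $\omega$, the expected bad fraction is therefore at least $3/8$. The fraction is then at least $1/8$ with probability at least $2/7>\delta$, which is a contradiction. Hence

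$$m\gtrsim\frac n{\tau b^2}\gtrsim\frac{N\bar\kappa}{Qb^3}\gtrsim\frac{N}{Q\,\bar\kappa^{1/2}\epsilon^{3/2}} .$$

**The second term of $m^\star$.** Give the learner samples from a fixed $F_{\omega^0}$, and draw $\omega$ uniformly and independently. The expected bad fraction for $\omega$ is at least $1/2$, so the fraction is at least $1/8$ with probability at least $3/7$.

Thus, for some $\omega$, the event that the output loses more than $\epsilon Q$ under $F_\omega$ has probability at least $3/7$ when the samples come from $F_{\omega^0}$. The same event has probability at most $\delta$ when they come from $F_\omega$. By (16) and the data-processing inequality,

$$m\gamma_5N\tau b^2\ge\tfrac37\log(1/\delta)-\log2\ge\tfrac17\log(1/\delta),$$

where the last step uses $\delta\le1/12$. Hence $m\gtrsim\log(1/\delta)/(Q\bar\kappa\epsilon)$. Together, the two bounds give $m\ge\gamma_2m^\star$. ■
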